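# Binary Classifier Calibration: The Optimal Trade-off Between ECE and AUC Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-processing method should calibrate a classifier without spoiling its ranking of the instances. Naeini, Cooper and Hauskrecht showed that histogram binning with $N$ instances and $B$ bins has expected calibration error (ECE) $O(\sqrt{B/N})$ and, for large samples, loses $O(1/B)$ of the area under the ROC curve (AUC). With their choice $B\simeq N^{1/3}$, both bounds are of order $N^{-1/3}$.

We determine how far any method can improve this pair of bounds. If the expected AUC loss may not exceed $\varepsilon$, the best distribution-free ECE is, up to constant factors,
$$\min\{\varepsilon^{-1/4}N^{-1/2},\,N^{-1/3}\}+\varepsilon^{-1/8}N^{-1/2},$$
provided that $\varepsilon$ is at least a large multiple of $N^{-2}$. The trade-off therefore has a plateau: an ECE of order $N^{-1/3}$ is compatible with an AUC loss of order $N^{-4/3}$, and with no smaller order. It also has a jump. When $\varepsilon$ falls from a large to a small multiple of $N^{-2}$, the best ECE rises from order $N^{-1/4}$ to a constant. The lower bounds cover all methods, including those with non-monotone or randomized outputs.

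## 1 Introduction

Predicted probabilities are used both to rank cases and to weigh the costs of decisions. The first use requires discrimination, which is commonly measured by the AUC. The second requires calibration: among the cases that receive prediction $p$, the share of positives should be close to $p$. The usual practice is to train for discrimination and then repair calibration by transforming the classifier's output.

The standard transformations meet these two requirements in different ways. Parametric methods such as Platt scaling [1] keep the AUC whenever the fitted map is strictly increasing. However, Gupta, Podkopaev and Ramdas [2] proved that methods with injective maps have no distribution-free calibration guarantee.

Among non-parametric methods, histogram binning [3] has such guarantees [4, 5, 6], but it creates ties. Naeini, Cooper and Hauskrecht [4] measured the cost of these ties in AUC. They proved an ECE bound of $O(\sqrt{B/N})$ and a large-sample bound of $O(1/B)$ on the AUC loss. Isotonic regression produces the convex hull of the ROC curve on the calibration sample [7], and Rossellini et al. [8] recently bounded its ECE by $O(N^{-1/6}\sqrt{\log N})$ for every distribution.

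The closest trade-off results concern squared error instead of AUC. Sun, Song and Hero [9] bound the squared calibration error of binning by $\tilde O(B/N)$ and, for monotone Lipschitz calibration curves, its loss of sharpness by $O(1/B^2)$. Hu, Tian and Yang [10] prove that online recalibration with calibration error $\gamma$ and excess squared error $\gamma^2$ takes $\Theta(\gamma^{-3})$ rounds. Both results correspond to the pair $(N^{-1/3},N^{-2/3})$. We know of no earlier work that determines the optimal trade-off with AUC.

The objective of this paper is to find that trade-off. The pair $(N^{-1/3},N^{-2/3})$ turns out to be only the beginning of a long plateau. Fine bins are hard to calibrate only when the calibration curve oscillates. If the oscillation can be detected, it can be used to *gain* AUC, and this gain pays for coarser bins. The plateau ends when oscillations too weak to detect become the main source of error. A different obstacle appears at AUC loss $N^{-2}$: no method can tell how finely to bin the scores that fall between its observations.

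Section 2 defines the problem. Section 3 states two lower bounds and a matching upper bound. Section 4 describes the method that attains the upper bound, Section 5 compares it with histogram binning, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Notations and Assumptions

The base classifier is fixed. Its output on a random instance is $Y\in[0,1]$, and the true class is $Z\in\{0,1\}$. We use the following notation.

- $\mathcal P$ is the set of laws of $(Y,Z)$ for which $Y$ has no atoms and $\pi=\mathbb P\{Z=1\}\in[1/4,3/4]$. No smoothness or monotonicity is assumed.
- $F$ is the distribution function of $Y$, so $U=F(Y)$ is uniform on $[0,1]$.
- $\theta(u)=\mathbb P\{Z=1\mid U=u\}$, and $\theta_0(u)=1/4+u/2$ is a reference curve.
- A *map* $g$ is a Markov kernel that turns $Y$ into a prediction $\hat Y\in[0,1]$. Ordinary functions are a special case.
- A *method* chooses a map, possibly at random, from $N\ge2$ independent copies of $(Y,Z)$.
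- $\rho(v)=\mathbb P\{\hat Y<v\}+\frac12\mathbb P\{\hat Y=v\}$ is the rank of an output. It depends only on $g$ and the law of $Y$.
- $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Calibration and Discrimination Measures

For a fixed map,
$$ECE(g)=\mathbb E\big|\mathbb E[Z\mid\hat Y]-\hat Y\big|=\sup_{|f|\le1}\mathbb E[(Z-\hat Y)f(\hat Y)].\tag{1}$$
This is the definition used in [6, 8]. The measure in [4] first groups the predictions into ten bins, which can only decrease it. Our upper bound holds for every such grouping, while our lower bounds concern (1).

The AUC is the probability that a positive instance is ranked above an independent negative one, with ties counted as one half. As in [4], $\mathrm{Loss}(g)=AUC(Y)-AUC(\hat Y)$, which may be negative. Write $\hat Y_u,\hat Y_v$ for independent outputs at $U=u$ and $U=v$. Since $\theta(u)(1-\theta(v))-\theta(v)(1-\theta(u))=\theta(u)-\theta(v)$, we have
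$$\Delta(g):=\pi(1-\pi)\,\mathrm{Loss}(g)=\frac12\iint_{u>v}(\theta(u)-\theta(v))\big(1-\mathbb E\,\mathrm{sgn}(\hat Y_u-\hat Y_v)\big)\,du\,dv.\tag{2}$$

**Definition.** A method has *budget* $\varepsilon$ if $\mathbb E\,\mathrm{Loss}(g)\le\varepsilon$ for every $P\in\mathcal P$. We let $R(N,\varepsilon)$ be the infimum of $\sup_{P\in\mathcal P}\mathbb E\,ECE(g)$ over all such methods. Both expectations are over the sample and the method's random choices.

## 3 Calibration Theorems

Three theorems describe $R(N,\varepsilon)$. Put
$$\Phi(N,\varepsilon)=\min\{\varepsilon^{-1/4}N^{-1/2},\,N^{-1/3}\}+\varepsilon^{-1/8}N^{-1/2}.$$
Both lower bounds use the fact that, for an increasing curve, a map with small AUC loss nearly reveals its input.

**Lemma 3.1.** *Suppose that $\theta(u)-\theta(v)\ge(u-v)/4$ for all $u>v$ under $P$. Then every map satisfies*
$$\mathbb E(U-\rho(\hat Y))^2\le2\,\mathrm{Loss}_P(g).\tag{3}$$
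*If $P'$ has the same law of $Y$ and has curve $\theta+\delta h$, where $\delta>0$, $|h|\le1$ and $h$ is $L$-Lipschitz, then*
$$ECE_P(g)+ECE_{P'}(g)\ge\delta\Big(\|h\|_2^2-L\sqrt{2\,\mathrm{Loss}_P(g)}\Big).\tag{4}$$

*Proof.* Write $\rho=\rho(\hat Y)$. By (2) and antisymmetry,
$$\Delta\ge\frac18\iint_{[0,1]^2}u\,\big(\mathrm{sgn}(u-v)-\mathbb E\,\mathrm{sgn}(\hat Y_u-\hat Y_v)\big)\,du\,dv=\frac14\mathbb E[U(U-\rho)].$$
Breaking ties at random gives a uniform rank whose conditional mean is $\rho$. Hence $\mathbb E\rho^2\le\mathbb EU^2$, and so $\mathbb E[U(U-\rho)]\ge\frac12\mathbb E(U-\rho)^2$. As $\pi(1-\pi)\le1/4$, this proves (3).

Now apply (1) with $f=h\circ\rho$ under $P'$ and with $-f$ under $P$. The two bounds add up to $\delta\,\mathbb E[h(U)h(\rho)]\ge\delta(\|h\|_2^2-L\,\mathbb E|U-\rho|)$, which gives (4). ∎

The first theorem combines an estimation bound, proved by Assouad's method, with a detection bound, proved by Ingster's method [11]. The estimation bound is similar in spirit to the lower bound in [10]. Related detection bounds appear in calibration testing [12] and in distribution-free inference [13].

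**Theorem 3.1.** *For $N^{-4}\le\varepsilon\le1$, we have $R(N,\varepsilon)\ge c\,\Phi(N,\varepsilon)$.*

*Proof.* Fix a method with budget $\varepsilon$ and worst-case expected ECE equal to $R$. Let $Y$ be uniform. Since $ECE(g)\ge|\mathbb E\hat Y-\pi|$, the lower bound for estimating a Bernoulli mean gives $R\ge cN^{-1/2}$. We may therefore assume $\varepsilon\le10^{-4}$. Put $M_0=\lfloor1/(100\sqrt\varepsilon)\rfloor$.

Divide $[0,1]$ into $M$ equal intervals. For $\sigma\in\{\pm1\}^M$, let $h_\sigma$ be, on the $i$th interval, the tent function that vanishes at the endpoints and equals $\sigma_i$ at the midpoint. It is $2M$-Lipschitz, and $\|h_\sigma\|_2^2=1/3$. Let $P_0$ have curve $\theta_0$, and let $P_\sigma$ have curve $\theta_0+\delta h_\sigma$. For $\delta\le1/8$ these laws belong to $\mathcal P$. We draw $\sigma$ uniformly.

*Estimation.* Take $M=\min\{M_0,\lfloor N^{1/3}\rfloor\}$ and $\delta=\frac18\sqrt{M/N}$. Then $2M\delta\le1/4$, so Lemma 3.1 applies to every $P_\sigma$.

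The sample laws for two sign vectors that differ in one place have Kullback–Leibler divergence at most $N\cdot\frac{64}7\cdot\frac{4\delta^2}{3M}=\frac4{21}$. By Pinsker's inequality their total variation distance is below $1/2$. Any estimate of $\sigma_i$ is therefore wrong with probability at least $1/4$.

Given the sample, draw $\sigma'$ from the posterior of $\sigma$, independently of $\sigma$ and $g$. Then $(\sigma',g)$ has the same law as $(\sigma,g)$, and $h=(h_{\sigma'}-h_\sigma)/2$ satisfies $\mathbb E\|h\|_2^2\ge1/12$. By (4) and Jensen's inequality,
$$2R\ge2\delta\big(\tfrac1{12}-2M\sqrt{2\varepsilon}\big)\ge\delta/12.$$
This gives the first term of $\Phi$.

*Detection.* Take $M=M_0\le N^2$ and $\delta=M^{1/4}/(8\sqrt N)$. Let $c_i\le2/M$ be the integral of $h_\sigma^2/(\theta_0(1-\theta_0))$ over the $i$th interval. With $\sigma'$ now an independent copy of $\sigma$, the mixture $\bar P=\mathbb E_\sigma P_\sigma^N$ satisfies
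$$1+\chi^2(\bar P\,\|\,P_0^N)=\mathbb E\Big(1+\delta^2\sum_ic_i\sigma_i\sigma_i'\Big)^N\le e^{2N^2\delta^4/M}=e^{1/2048}.$$
Its total variation distance from $P_0^N$ is thus below $1/4$.

Under $P_0$ the loss of every map is nonnegative. By Markov's inequality, the event $\{\mathrm{Loss}_{P_0}(g)\le8\varepsilon,\ ECE_{P_0}(g)\le8R\}$ has probability at least $3/4$ under $P_0^N$, and hence at least $1/2$ under $\bar P$. On this event, (4) gives $ECE_{P_\sigma}(g)\ge\delta/4-8R$ for every $\sigma$. Therefore $R\ge\frac12(\delta/4-8R)$, that is, $R\ge\delta/40$. This gives the second term of $\Phi$. ∎

The second theorem shows that a sufficiently small budget rules out calibration altogether. Unlike the impossibility theorem of [2], it makes no assumption about the form of the map.

**Theorem 3.2.** *If $0\le\varepsilon\le10^{-9}N^{-2}$, then $R(N,\varepsilon)\ge1/128$.*

*Proof.* See Appendix A.1. ∎

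The third theorem shows that both lower bounds are tight.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that $R(N,\varepsilon)\le C\,\Phi(N,\varepsilon)$ whenever $C_0N^{-2}\le\varepsilon\le1$. The bound is attained by a randomized method that returns an ordinary step function with $O(\varepsilon^{-1/2})$ steps.*

*Proof.* The method is given in Section 4 and analyzed in Appendices A.2–A.4. ∎

**Corollary 3.4.** *For large $N$, the order of $R(N,\varepsilon)$ is as follows.*

| AUC budget | Optimal ECE |
|---|---|
| $N^{-2/3}\le\varepsilon\le1$ | $\varepsilon^{-1/4}N^{-1/2}$ |
| $N^{-4/3}\le\varepsilon\le N^{-2/3}$ | $N^{-1/3}$ |
| $C_0N^{-2}\le\varepsilon\le N^{-4/3}$ | $\varepsilon^{-1/8}N^{-1/2}$ |
| $0\le\varepsilon\le10^{-9}N^{-2}$ | $1$ |

## 4 Calibration Method

The method estimates probabilities on fewer than $N^{1/3}$ coarse *blocks*, and uses finer bins only to order the instances inside a block. It adapts four known devices: shifted histograms [14], Lepski's approach to selecting a resolution [15], leave-pair-out estimation of the AUC [16], and maximization of the worst-case improvement over a baseline [17].

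Let $n$ be the largest power of two not exceeding $N/4$. The parameters $K$ and $B$ are powers of two with
$$4\le K\le B\le n/4,\qquad(64K)^3\le n.$$
Take disjoint subsamples $S_1,S_2,S_3$ of sizes $n$, $n+2$ and $n$. A *level* is a power of two $M\in[K,B]$. At level $M$ we write
$$k=\frac n{2M}\ge2,\qquad s(x)=\frac{x}{\sqrt{k+x^2}}.$$

**Step 1: shifted equal-frequency bins.** Join the ends of $[0,1]$ to form a circle. Starting at the score of the first observation of $S_1$ (before sorting), go around the circle and cut at every $2k$th score of $S_1$. This gives a partition $\Pi_M$ into $M$ arcs. Cutting at every $k$th score divides each arc into two *halves* and gives $\Pi_{2M}$. Each half has $k-1$ observations in its interior.

Let $Q_M$ be the partition of $[0,1]$ by all cut points of $\Pi_M$ except the smallest and the largest. It consists of $M-3$ arcs of $\Pi_M$ and two *end bins*, which together cover the other three arcs. Every $Q_M$ refines $Q_K$. The blocks are the $K-1$ bins of $Q_K$.

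**Step 2: choice of level.** Sort $S_2$ by score, and let $z_1,\dots,z_{n+2}$ be its labels, indexed cyclically. For each level compute
$$T_M=\frac1{n+2}\sum_{i=1}^{n+2}f\big(z_{i+1}+\dots+z_{i+k},\ z_{i+k+2}+\dots+z_{i+2k+1}\big),$$
where
$$f(a,a')=\frac{a'}k\Big(1-\frac ak\Big)s(a'-a-1)-\frac ak\Big(1-\frac{a'}k\Big)s(a'-a+1).$$
This statistic measures the AUC that can be gained by splitting the arcs. Set
$$\tau_M=\frac{1920}M+\frac{(B/M)^{1/4}}{\sqrt n}.$$
Let $\hat M$ be the smallest level $M<B$ with $T_M\ge\tau_M$, and put $p=\tau_{\hat M}/T_{\hat M}$. If there is no such level, put $\hat M=B$ and $p=0$.

**Step 3: splitting.** List the bins of $Q_{\hat M}$ in their natural order. Independently with probability $p$, replace each bin other than the end bins by its two halves. If the interiors of the left and right halves contain $A$ and $A'$ positive instances of $S_1$, rank the right half higher with probability $(1+s(A'-A))/2$, and lower otherwise. We call the resulting intervals *cells*, and their order the *local order*.

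**Step 4: sorting the blocks.** Suppose that block $i$ contains $N_i$ instances of $S_3$, of which $m_i$ are positive. Put $\hat\eta_i=\max\{N_i,1\}/n$ and $\hat a_i=m_i/n$. For a distribution $\mu$ on orderings of the blocks and for $i<j$, let $x_{ij}$ be the probability that block $i$ is ranked above block $j$. Find a saddle point $(\mu^*,b^*)$ of the game
$$\max_\mu\ \min_{\|b-\hat a\|_2\le9\gamma}\ \sum_{i<j}x_{ij}\,(b_i\hat\eta_j-b_j\hat\eta_i),\qquad\gamma=\frac{10}{\sqrt n}.\tag{5}$$
One exists because the payoff is bilinear and both sets are compact and convex. Put $t_i=b_i^*/\hat\eta_i$, and draw an ordering from $\mu^*$.

The payoff against $b^*$ is $\sum_{i<j}x_{ij}\hat\eta_i\hat\eta_j(t_i-t_j)$. It is maximized exactly by the orderings along which $t$ is nondecreasing, so the drawn ordering has this property.

**Step 5: output.** Arrange the blocks in the drawn order, keeping the local order inside each block. Let $\bar t_i$ be $t_i$ clipped to $[0,1]$. If the $q$th of the $H$ cells lies in block $i$, its prediction is
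$$(1-1/n)\,\bar t_i+q/(nH).$$
These values increase strictly with $q$ and lie within $1/n$ of $\bar t_i$. Also $H\le B$.

**Remark.** The method only compares scores. Theorem 3.3 therefore extends to scores with atoms if ties are broken by independent uniform variables, both in the sample and at prediction time. This tie-breaking does not change $AUC(Y)$.

## 5 Comparison with Histogram Binning

A sharper analysis of histogram binning could not give Theorem 3.3, because the bound $O(1/B)$ of [4] is attained. Let $Y$ be uniform and let $B$ divide $N$. On the four quarters of each interval $[(i-1)/B,i/B]$, let $\theta$ take the values $\frac12,0,1,\frac12$. Then
$$AUC(Y)=\tfrac12+4\,\mathbb E[Z(U-\tfrac12)]=\tfrac12+\tfrac1{8B}.$$
By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with probability at least $1-2e^{-N/(8B^2)}$ the $i$th equal-frequency boundary is within $1/(4B)$ of $i/B$ for every $i$. All bins then have positive rate exactly $1/2$, and the loss is $1/(8B)$.

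At $B\simeq N^{1/3}$, histogram binning thus has ECE $O(N^{-1/3})$ and can lose AUC of order $N^{-1/3}$. By Corollary 3.4, one can keep this ECE and reduce the loss to order $N^{-4/3}$. Alternatively, one can keep this loss and reduce the ECE to order $N^{-5/12}$. Neither exponent can be improved.

## 6 Conclusion

We found the order of the best distribution-free ECE for every budget on the expected AUC loss, outside a constant-factor window around $N^{-2}$. Within that window the optimal error rises from order $N^{-1/4}$ to a constant.

The results are theoretical. The constants in the method are large, and we have not tested it on data. The method also offsets losses on some samples with gains on others, and it remains open how much of the trade-off survives if the loss must be small with high probability. Another question is the effect of additional unlabeled scores, since Theorem 3.2, unlike Theorem 3.1, relies on the law of $Y$ being unknown.

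## Appendix A

### A.1 Proof of the Impossibility Bound

We hide the scores in intervals of random location and scale. A map that orders the two halves of such an interval must, at most scales, also separate points that are far closer together. Random changes to the label probabilities at those points then make it miscalibrated. The choice of a random dyadic scale resembles an argument of Drucker [18], and the last step uses a resampling device as in Barber [19].

Fix a method with budget $\varepsilon\le10^{-9}N^{-2}$. Put
$$\alpha=\tfrac1{100},\qquad m=8N,\qquad L=m/\alpha,\qquad\lambda=\frac{\sqrt{0.9}+\sqrt{0.1}}{\sqrt2}<1.$$
Choose an integer $t$ with $\sqrt L\,\lambda^t\le\alpha/2$, and let $J=2t/\alpha$.

**Two random laws.** Divide $[0,1]$ into $N$ equal *regions*, and bisect each region recursively to depth $J$. The intervals at depth $J$ are *leaves*. Independently for each region $i$, choose a depth $j_i$ uniformly from $\{0,\dots,J-1\}$, and then a uniformly random interval $I_i$ at that depth. Write $I=(I_1,\dots,I_N)$.

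Under $P_I$, the score has mass $1/N$ spread uniformly on each $I_i$. The label probability at $y$ is $\theta_0(F_I(y))$, where $F_I$ is the distribution function of this score. For $y$ in region $i$, the value $F_I(y)$ depends on $I$ only through $I_i$.

Next, draw $m$ independent uniform leaves $\ell_{i1},\dots,\ell_{im}$ inside each $I_i$, and independent uniform signs $\sigma_{ie}$. Let $P'$ be the equal mixture of $Nm$ components. In component $(i,e)$, the score is uniform on $\ell_{ie}$ and the label probability is $\theta_0(F_I(y))+\sigma_{ie}/8$. The positive rate of $P'$ is within $1/8+1/(4N)$ of $1/2$, so both laws belong to $\mathcal P$.

We compare two experiments. In the *ideal* experiment the sample $S$ is drawn from $P_I$, independently of the leaves and signs given $I$. In the *real* experiment it is drawn from $P'$. In both, the method returns $g$, and we then draw a uniform test component $(i,e)$, a score $Y$ from it, and an output $\hat Y$. A region is *empty* if it contains no point of $S$. Throughout, $\rho$ is computed from $g$ and $P_I$.

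We first study the ideal experiment. There, given $(I,S,g)$, the test score has distribution function $F_I$.

**The output identifies the half of $I_i$.** Number the $2N$ halves of the intervals $I_1,\dots,I_N$ from left to right. The test score lies in half $\lceil2NU\rceil$, where $U=F_I(Y)$. We guess this number by
$$\kappa(\hat Y)=\max\{1,\lceil2N\rho(\hat Y)\rceil\}.$$
The guess can fail only if $U$ is within $\alpha/(8N)$ of a multiple of $1/(2N)$, or if $|U-\rho(\hat Y)|\ge\alpha/(8N)$. By (3), it fails with probability at most
$$\alpha/2+128N^2\varepsilon/\alpha^2\le\alpha.$$
The test region is empty with probability $(1-1/N)^N\ge1/4$. Conditionally on this event, the guess fails with probability at most $4\alpha$.

**The output identifies the component.** In this part we condition on the test region being empty. The likelihood of $S$ does not involve the intervals of empty regions. Given $(S,g,i)$, the interval $I_i$ therefore has its prior law and is independent of the other intervals. It follows that:

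- the test leaf $\ell$ is uniform among the $2^J$ leaves of the region;
- the depth $j=j_i$ is uniform and independent of $(\ell,\hat Y)$;
- $I_i$ is the ancestor of $\ell$ at depth $j$.

Write $\ell$ in binary digits $b_0,\dots,b_{J-1}$. Let $p_h$ be the conditional probability of the realized digit $b_h$, given $(S,g,i)$, $\hat Y$ and the earlier digits. Call depth $h$ *predictable* if $\min\{p_h,1-p_h\}\le1/10$. This property does not depend on $b_h$ or on later digits.

The parity of $\kappa(\hat Y)$ is a guess for $b_j$. It uses only $g$, $i$, $\hat Y$, $j$, the digits before $b_j$, and the intervals of the other regions, which are conditionally independent of $(j,\ell,\hat Y)$. Its error probability is thus at least the Bayes error $\mathbb E\min\{p_j,1-p_j\}$. By Markov's inequality,
$$\mathbb P\{j\text{ is not predictable}\}\le40\alpha.$$

For an interval $D$, let $\mu_D$ be the law of the output of $g$ on a uniform point of $D$. Put $\Lambda_h=\prod_{h'=h}^{J-1}2p_{h'}$. Bayes' rule gives
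$$\frac{d\mu_\ell}{d\mu_{I_i}}(\hat Y)=\Lambda_j.$$
If the two values of $b_h$ have conditional probabilities $q$ and $1-q$, then the conditional mean of $(2p_h)^{-1/2}$ is $(\sqrt q+\sqrt{1-q})/\sqrt2$. This is always at most $1$, and it is at most $\lambda$ when $h$ is predictable.

Let $\nu_h$ count the predictable depths among $h,\dots,J-1$. Successive conditioning gives $\mathbb E[\Lambda_h^{-1/2}\lambda^{-\nu_h}]\le1$. Hence, for every $h$,
$$\mathbb P\{\Lambda_h\le L,\ \nu_h>t\}\le\sqrt L\,\lambda^t\le\alpha/2.$$
At most $t$ predictable depths have $\nu_h\le t$. Since $j$ is uniform and independent of $(\ell,\hat Y)$,
$$\mathbb P\{\Lambda_j\le L\}\le40\alpha+\alpha/2+t/J=41\alpha.$$
Each of the other $m-1$ leaves $\ell'$ of region $i$ is uniform in $I_i$, independently of $\hat Y$. Its ratio $(d\mu_{\ell'}/d\mu_{I_i})(\hat Y)$ has mean $1$. The probability that any of these ratios reaches $L$ is at most $m/L=\alpha$.

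Define a decoder $\mathrm{dec}(v)=(i',e')$, where $i'=\lceil\kappa(v)/2\rceil$ and $e'$ is the first index that maximizes $(d\mu_{\ell_{i'e'}}/d\mu_{I_{i'}})(v)$. The decoder does not use the signs. Its conditional error probability is at most $4\alpha+41\alpha+\alpha<1/2$. Removing the conditioning, we find that the event
$$G=\{\text{region }i\text{ is empty and }\mathrm{dec}(\hat Y)=(i,e)\}$$
has probability at least $1/8$ in the ideal experiment.

**Transfer to the real experiment.** The real sample uses some component twice with probability at most $\binom N2/(Nm)\le1/16$. If each repeated use is replaced by a draw with a fresh leaf and sign in the same region, the sample has law exactly $P_I^N$ given $I$. The laws of $(I,S,g)$ in the two experiments are therefore within total variation distance $1/16$.

In both experiments, given $(I,S,g)$, the leaves and signs of the empty regions have their prior law, because they do not enter the likelihood of $S$. The event $G$ involves no other leaves. Thus $\mathbb P(G)\ge1/16$ in the real experiment.

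Finally, let $f(v)=\sigma_{\mathrm{dec}(v)}$ if the decoded region is empty, and $f(v)=0$ otherwise. By (1),
$$\mathbb E\,ECE_{P'}(g)\ge\mathbb E\Big[\Big(\theta_0(F_I(Y))+\frac{\sigma_{ie}}8-\hat Y\Big)f(\hat Y)\Big]=\frac{\mathbb P(G)}8\ge\frac1{128}.$$
The equality follows by averaging over the signs of the empty regions. Some realization of $P'$ therefore has expected ECE at least $1/128$, which proves Theorem 3.2. ∎

### A.2 Roughness and the Gain from Splitting

We now analyze the method of Section 4. It only compares scores, so we may assume $Y=U$.

Fix an arc of $\Pi_M$. Let its halves have lengths $\eta,\eta'$ and positive rates $\vartheta,\vartheta'$, and put $d=\vartheta'-\vartheta$. The standard properties of uniform spacings on a circle give the following facts.

- The vector $(\eta,\eta',1-\eta-\eta')$ is Dirichlet$(k,k,n-2k)$. In particular, $\mathbb E\eta\eta'=\frac{k^2}{n(n+1)}\in[\frac1{8M^2},\frac1{4M^2}]$.
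- The starting point of the arc is uniform and independent of $(\eta,\eta')$.
- Given the cut points, the interior counts $A,A'$ are independent, with laws $\mathrm{Bin}(k-1,\vartheta)$ and $\mathrm{Bin}(k-1,\vartheta')$.

For a partition $\Pi$, let $\theta_\Pi$ be the function obtained by averaging $\theta$ on each part. Define
$$\psi=d\,\mathbb E[s(A'-A)\mid\vartheta,\vartheta'],\qquad\Psi_M=\frac{\mathbb E[\eta\eta'\psi]}{\mathbb E[\eta\eta']},\qquad D_M=\mathbb E\|\theta_{\Pi_{2M}}-\theta_{\Pi_M}\|_1.$$
The first lemma bounds the roughness $D_M$ in terms of the gain $\Psi_M$.

**Lemma A.1.** *We have $\Psi_M\ge0$ and $D_M\le C(\Psi_M+k^{-1/4}\sqrt{\Psi_M})$.*

*Proof.* We first show that
$$\psi\ge c\min\{|d|,\sqrt k\,d^2\}.\tag{6}$$
Since $s$ is odd, we may assume $d\ge0$. With independent binomials, let
$$\varphi(x)=\mathbb E\,s\big(\mathrm{Bin}(k-1,\vartheta+x)-\mathrm{Bin}(k-1,\vartheta)\big).$$
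Then $\varphi(0)=0$ and $\varphi'(x)=(k-1)\,\mathbb E[s(V+1)-s(V)]\ge0$, where $V=\mathrm{Bin}(k-2,\vartheta+x)-\mathrm{Bin}(k-1,\vartheta)$.

For $0\le x\le k^{-1/2}$ we have $|\mathbb EV|\le\sqrt k$ and $\mathrm{Var}\,V\le k/2$, so $|V|\le2\sqrt k$ with probability at least $1/2$. As $s'\ge c/\sqrt k$ on $[-3\sqrt k,3\sqrt k]$, we get $\varphi'(x)\ge c\sqrt k$ for these $x$. Integrating proves (6). Consequently,
$$|d|\le C(\psi+k^{-1/4}\sqrt\psi)\qquad\text{and}\qquad|d|\le C\sqrt\psi.$$

Now $D_M=\mathbb E[\omega|d|]$, where $\omega=2M\eta\eta'/(\eta+\eta')$. Put $\beta=\eta\eta'/\mathbb E[\eta\eta']\ge4M^2\eta\eta'$. We always have $\omega\le\sqrt\beta$. We also have $\omega\le\beta$ outside the event $E=\{\eta+\eta'<1/(2M)\}$, and Chebyshev's inequality gives $\mathbb P(E)\le4M/n=2/k$. Thus
$$D_M\le C\,\mathbb E\big[\beta(\psi+k^{-1/4}\sqrt\psi)\big]+C\,\mathbb E\big[\sqrt{\beta\psi}\,\mathbf 1_E\big].$$
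Since $\mathbb E\beta=1$ and $\mathbb E\beta\psi=\Psi_M$, the Cauchy–Schwarz inequality completes the proof. ∎

The second lemma shows that the gain can be estimated to accuracy $n^{-1/2}$ at every level.

**Lemma A.2.** *For $x>0$, we have $\mathbb P\{|T_M-\Psi_M|\ge x\}\le2e^{-cnx^2}$.*

*Proof.* We first compute the mean. Take two groups of $k$ labels with sums $a$ and $a'$, and remove one uniformly chosen label from each, say $z$ and $z'$. Then $f(a,a')$ is the mean of
$$(z'-z)\,s\big((a'-z')-(a-z)\big).$$
For independent Bernoulli labels with means $\vartheta$ and $\vartheta'$, the mean of $f$ is therefore $\psi$.

By exchangeability, $\mathbb ET_M$ is the mean of the term whose index $i$ is the rank of the first observation of $S_2$. The points of ranks $i$, $i+k+1$ and $i+2k+2$ delimit two adjacent arcs, each with $k$ interior points. Their starting point is uniform, and their lengths are, independently of it, the first two coordinates of a Dirichlet$(k+1,k+1,n-2k)$ vector. This law has density $\eta\eta'/\mathbb E[\eta\eta']$ with respect to Dirichlet$(k,k,n-2k)$. Hence $\mathbb ET_M=\Psi_M$.

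For concentration, put $y=a'-a$ and $s_\pm(y)=(s(y+1)\pm s(y-1))/2$. Then
$$f(a,a')=\frac yk\,s_+(y)-\Big(\frac{a+a'}k-\frac{2aa'}{k^2}\Big)s_-(y).$$
The functions $|s|$, $|s'|$ and $|ys'(y)|$ are at most $1$, and $|s''|\le3/k$. So $f$ is $C/k$-Lipschitz in each argument on $[0,k]^2$. Also $|f|\le1$.

Inserting or deleting one observation adds or removes one term of the cyclic sum. It affects at most $2k+1$ other terms, and in each of them it changes each argument by at most $1$. Replacing an observation therefore changes $T_M$ by at most $C/n$, and McDiarmid's inequality applies. ∎

Let $\Delta_{\rm loc}$ be the value of (2) for the local order, with the points of each cell tied.

**Lemma A.3.** *The total length $W_M$ of the end bins of $Q_M$ satisfies $\mathbb EW_M^2\le20/M^2$. On the event $\hat M=M$,*
$$\mathbb E[\Delta_{\rm loc}\mid S_2]\le\frac{60}{M^2}-\frac{p\,\Psi_M}{16M}.$$

*Proof.* The end bins lie within the first $4k$ and the last $4k$ of the $n+1$ spacings of $S_1$ on $[0,1]$. Hence
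$$\mathbb EW_M^2\le\frac{8k(8k+1)}{(n+1)(n+2)}\le\frac{20}{M^2}.$$

The pair $(\hat M,p)$ depends only on $S_2$, so it is independent of $S_1$. By (2), tying an interval with center $u$ and length $w$ costs
$$\int_{-w/2}^{w/2}\theta(u+x)\,x\,dx,$$
which is at most $w^2$ in absolute value. Define the same quantity for arcs by reading $u+x$ modulo $1$. For each arc of $\Pi_M$ it has mean zero, because $u$ is uniform given $w$. Passing from $\Pi_M$ to $Q_M$ replaces three arcs by two end bins, and changes the sum by at most $2W_M^2$.

Splitting an arc as in Step 3 changes (2) by $-\frac12\eta\eta'd\,s(A'-A)$, on average over the order of its halves. If all $M$ arcs were eligible, the expected total change would be
$$-\tfrac12\,pM\,\mathbb E[\eta\eta']\,\Psi_M\le-\frac{p\,\Psi_M}{16M}.$$
Omitting three arcs alters the sum by at most $W_M^2$. The boundary terms total at most $3\,\mathbb EW_M^2\le60/M^2$. ∎

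### A.3 Sorting the Blocks

Let block $i$ have mass $\eta_i$ and positive rate $\theta_i$, and put $a_i=\eta_i\theta_i$. With $x_{ij}$ computed from $\mu^*$, define
$$\Gamma=\sum_{i<j}x_{ij}\,\eta_i\eta_j(\theta_i-\theta_j).$$
Step 5 changes the local order only for pairs of points in different blocks. By (2), the final map satisfies
$$\mathbb E\Delta(g)=\mathbb E\Delta_{\rm loc}-\mathbb E\Gamma.\tag{7}$$

**Lemma A.4.** *We have $\mathbb E\Gamma\ge-6e^{-K}$ and $\mathbb E\sum_i\eta_i|\theta_i-\bar t_i|\le C\sqrt{K/n}$.*

*Proof.* We begin with the second claim. Since $|\theta_i-\bar t_i|\le\min\{1,|\theta_i-t_i|\}$,
$$\eta_i|\theta_i-\bar t_i|\le|\eta_i-\hat\eta_i|+|\hat\eta_i\theta_i-b_i^*|\le2|\eta_i-\hat\eta_i|+|a_i-\hat a_i|+|\hat a_i-b_i^*|.$$
Given $S_1$, both $N_i/n$ and $\hat a_i$ are unbiased and have variance at most $\eta_i/n$. By Cauchy–Schwarz, the expected sum over $i$ is at most $3\sqrt{K/n}+2K/n+9\gamma\sqrt K$.

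For the first claim, $\Gamma\ge-1$ always holds. It suffices to show that $\Gamma\ge0$ with probability at least $1-6e^{-K}$.

*A good event.* Each block holds a fraction between $1/K$ and $2/K$ of $S_1$. By the DKW inequality, all $\eta_i$ lie in $[\frac3{4K},\frac9{4K}]$, except with probability $2e^{-n/(32K^2)}\le2e^{-K}$. Condition on such an $S_1$.

For a unit vector $v$, the quantity $\langle v,\hat a-a\rangle$ is an average of $n$ independent centered variables, each bounded by $2$ and of variance at most $3/K$. By Bernstein's inequality, it exceeds $5/\sqrt n$ in absolute value with probability at most $2e^{-25K/8}$. A union bound over a $\frac12$-net of the unit sphere with at most $5^K$ points gives $\|\hat a-a\|_2\le\gamma$, except with probability $2e^{-K}$. The same argument applies to the vector $(N_i/n)$.

As $\gamma\le1/(100K)$, all $N_i$ are then positive. With probability at least $1-6e^{-K}$, we therefore have
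$$\|\hat a-a\|_2\le\gamma,\qquad\|\hat\eta-\eta\|_2\le\gamma,\qquad\tfrac1{2K}\le\hat\eta_i\le\tfrac3K,\qquad|t_i|\le1+18K\gamma\le2.$$

*The error in the masses.* Let $X$ be the antisymmetric matrix with entries $x_{ij}$ above the diagonal, and put $r=X\hat\eta$. The payoff in (5) is $\langle b,r\rangle$, and $\Gamma=\langle a,X\eta\rangle$. For each index $q$, antisymmetry gives
$$\sum_{i\le q<j}x_{ij}\hat\eta_i\hat\eta_j=\sum_{i\le q}\hat\eta_ir_i\le3K^{-1/2}\|r\|_2.$$
Hence $\sum_{i\le q<j}x_{ij}\le12K^{3/2}\|r\|_2$. Applying this with $q=i$ and $q=i-1$ bounds the absolute sum of row $i$, and of column $i$, by $24K^{3/2}\|r\|_2$. The same number bounds the operator norm of $X$.

If $r=0$, then $X=0$ and $\Gamma=0$. Assume $r\ne0$. Since $\sqrt n\ge512K^{3/2}$,
$$\|X\eta-r\|_2\le24K^{3/2}\gamma\,\|r\|_2\le\tfrac12\|r\|_2.\tag{8}$$

*The sign of the gain.* The vector $b^*$ minimizes $\langle b,r\rangle$ over the ball, so $b^*=\hat a-9\gamma\,r/\|r\|_2$. Put $b_i'=t_i\eta_i$. Because $x_{ij}>0$ implies $t_i\ge t_j$,
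$$\langle b',X\eta\rangle=\sum_{i<j}x_{ij}\eta_i\eta_j(t_i-t_j)\ge0.$$
Moreover, $a-b'=9\gamma\,r/\|r\|_2+\xi$, where $\xi_i=a_i-\hat a_i+t_i(\hat\eta_i-\eta_i)$ and $\|\xi\|_2\le3\gamma$. By (8),
$$\Gamma\ge\langle a-b',X\eta\rangle\ge9\gamma\cdot\tfrac12\|r\|_2-3\gamma\cdot\tfrac32\|r\|_2=0.\qquad∎$$

### A.4 Proof of the Upper Bound

Given $B$, let $K$ be the largest power of two not exceeding $\min\{B,n^{1/3}/64\}$. The condition $C_0N^{-2}\le1$ makes $N$ large, so $K\ge4$. Either $K=B$ or $K\ge n^{1/3}/128$, and in both cases $e^{-K}\le C/B^2$.

**AUC bound.** Suppose that $\hat M=M<B$ and $\Psi_M\ge T_M/2$. Then $p\Psi_M\ge\tau_M/2\ge960/M$, so the bound of Lemma A.3 is at most zero.

If instead $\hat M=M<B$ and $\Psi_M<T_M/2$, then $T_M-\Psi_M>\tau_M/2$. By Lemma A.2 this has probability at most $2e^{-c\sqrt{B/M}}$. Summing over the levels, and including the case $\hat M=B$, we get
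$$\mathbb E\Delta_{\rm loc}\le\frac{60}{B^2}+\sum_{M<B}\frac{120}{M^2}\,e^{-c\sqrt{B/M}}\le\frac C{B^2}.$$
Together with (7), Lemma A.4 and $\pi(1-\pi)\ge3/16$, this gives
$$\mathbb E\,\mathrm{Loss}(g)\le C_1/B^2\tag{9}$$
for an absolute constant $C_1\ge16$.

**ECE bound.** Let $Q$ be the partition into cells. Distinct cells have distinct predictions, so
$$ECE(g)\le\|\theta_Q-\theta_{Q_K}\|_1+\sum_i\eta_i|\theta_i-\bar t_i|+\frac1n.$$
By Lemma A.4, the last two terms have mean $O(\sqrt{K/n})$. If $K=B$, the first term is zero.

Assume now that $K<B$, so that $K$ has order $n^{1/3}$. Outside the end bins of $Q_K$, we have $\theta_{Q_K}=\theta_{\Pi_K}$, and $\theta_Q$ differs from $\theta_{\Pi_{\hat M}}$ only on the split arcs. Telescoping over the levels and using the independence of $S_1$ and $S_2$, we obtain
$$\begin{aligned}\mathbb E\|\theta_Q-\theta_{Q_K}\|_1&\le\mathbb EW_K+\mathbb E\Big[\sum_{M<\hat M}D_M+pD_{\hat M}\Big]\\&\le\frac CK+\sum_{M<B}D_M\,\mathbb E\frac{\tau_M}{\max\{\tau_M,T_M\}}.\end{aligned}$$

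Each term of the last sum is at most $C(\tau_M+k^{-1/4}\sqrt{\tau_M})$. If $\Psi_M\le2\tau_M$, this follows directly from Lemma A.1. If $\Psi_M>2\tau_M$, then Lemma A.2 and $\tau_M\ge n^{-1/2}$ give
$$\mathbb E\frac{\tau_M}{\max\{\tau_M,T_M\}}\le\frac{2\tau_M}{\Psi_M}+\mathbb P\Big\{T_M<\frac{\Psi_M}2\Big\}\le\frac{2\tau_M}{\Psi_M}+\frac C{\Psi_M\sqrt n}\le\frac{C\tau_M}{\Psi_M},$$
and multiplying by the bound of Lemma A.1 gives the claim.

Substituting the values of $\tau_M$ and $k$ leaves four geometric series over the levels:
$$\sum_{K\le M<B}\Big(\frac1M+\frac{(B/M)^{1/4}}{\sqrt n}+\frac1{(nM)^{1/4}}+\frac{(MB)^{1/8}}{\sqrt n}\Big)\le C\Big(n^{-1/3}+\frac{B^{1/4}}{\sqrt n}\Big).$$
Whether $K=B$ or $K<B$, we conclude that
$$\mathbb E\,ECE(g)\le C\Big(\min\big\{\sqrt{B/n},\,n^{-1/3}\big\}+\frac{B^{1/4}}{\sqrt n}\Big).\tag{10}$$

Finally, let $B$ be the smallest power of two with $B\ge\sqrt{C_1/\varepsilon}$. If $C_0$ is large enough, then $C_0N^{-2}\le\varepsilon\le1$ implies $4\le B\le n/4$. By (9) the method has budget $\varepsilon$, and by (10) its expected ECE is at most $C\,\Phi(N,\varepsilon)$. This proves Theorem 3.3. ∎

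## References

[1] J. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. *Advances in Large Margin Classifiers*, 1999.

[2] C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.

[3] B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. ICML, 2001.

[4] M. Pakdaman Naeini, G. F. Cooper and M. Hauskrecht. Binary classifier calibration: non-parametric approach. arXiv:1401.3390, 2014.

[5] A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. NeurIPS, 2019.

[6] C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. ICML, 2021.

[7] E. Berta, F. Bach and M. Jordan. Classifier calibration with ROC-regularized isotonic regression. arXiv:2311.12436, 2023.

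[8] R. Rossellini, R. F. Barber, Z. Ren and J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.

[9] Z. Sun, D. Song and A. Hero. Minimum-risk recalibration of classifiers. NeurIPS, 2023.

[10] L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

[11] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. arXiv:2203.01850, 2022.

[13] Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. NeurIPS, 2021.

[14] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 1985.

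[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.

[16] A. Airola, T. Pahikkala, W. Waegeman, B. De Baets and T. Salakoski. An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, 2011.

[17] M. Petrik, M. Ghavamzadeh and Y. Chow. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.

[18] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

[19] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.
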